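\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Biased matrices and the irrationality exponent]{Invertibility of biased discrete random matrices and the irrationality exponent of the bias}
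\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n$ be an $n\times n$ matrix with i.i.d.\ entries $\zeta+b$, where $\zeta$ is a nonconstant, finitely supported integer random variable and the bias $b$ is real. On the event that $M_n$ is invertible, we bound the lower tail of its least singular value at every scale, in terms of the rational approximations to $b$. For a fixed law of $\zeta$ and a bias of irrationality exponent $\mu$, the moments of $\|M_n^{-1}\|/\sqrt n$ of order below $2/\mu$ are bounded in $n$ on this event. For algebraic $b$ this gives all orders below one, as for Gaussian matrices. For each finite $\mu>2$, the threshold $2/\mu$ is exact on a set of such biases of Hausdorff dimension $2/\mu$. The main tool is a joint anticoncentration bound for the two coefficients of the determinant as a function of the bias.
\end{abstract}

\maketitle

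\section{Introduction}

Let $M_n$ be an $n\times n$ matrix with i.i.d.\ discrete entries. How often is it singular, and how close to singular is it when it is invertible?

The first question is now well understood. Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved an exponential bound for sign matrices, and Tikhomirov \cite{Tik} found the correct rate. For fixed finitely supported laws, the asymptotics are due to Jain, Sah and Sawhney \cite{JSS1} in the nonuniform case and to Hu, Song and Wu \cite{HSW} in the uniform case. Litvak and Tikhomirov \cite{LT} treated sparse Bernoulli matrices. Song \cite{Song} treated highly biased entries $\delta\xi+b$, with $\delta$ a Bernoulli variable.

For the second question, the basic estimate is that of Rudelson and Vershynin \cite{RV}:
\begin{equation}\label{RV}
\PP\big(\smin(M_n)\le t/\sqrt n\big)\le Ct+2e^{-cn}\qquad(t\ge0).
\end{equation}
By \cite{JSS2}, it holds for any fixed nonconstant subgaussian law after adding an arbitrary matrix of rank one, with constants depending only on the law. Its two terms have been sharpened in \cite{Tik,JSS1,HSW,HC,Gong}. All these bounds keep an exponential additive term. A nonzero least singular value, however, can be as small as $n^{-(1/2+o(1))n}$ \cite{AV}. So they control no moment of $\|M_n^{-1}\|$ of fixed positive order.

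Our starting point is the second inequality of \cite[Theorem 1.2]{Song}. Its additive term is exactly $\PP(M_n\text{ is singular})$, so as printed it says that, for every bias $b$,
\begin{equation}\label{literal}
\PP\big(0<\smin(M_n)\le te^{-3\log^2(2n)}\big)\le t\qquad\text{for all }t>0.
\end{equation}
The argument in \cite{Song} loses a factor $1+o(1)$ in the additive term and does not address \eqref{literal} for very small $t$. We show that the behavior at these scales depends on the arithmetic of $b$.

Fix a finite set $\cA\subset\Z$ with $0\in\cA$ and $\gcd\cA=1$. Let $S$ have i.i.d.\ entries distributed as an $\cA$-valued variable $\zeta$. We assume
\begin{equation}\label{model}
M_n=S+b\one\one^T,\qquad b\in\R,\qquad p:=\min_{u\in\cA}\PP(\zeta=u)\ge n^{-0.001}.
\end{equation}
Up to scaling, this includes every fixed nonconstant law on a finite arithmetic progression, and in particular every two-valued law. It also includes the model of \cite{Song} with rational $\xi$ and density at least $n^{-1/2000}$. Put
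\[
\Psi_b(t)=\sup_{a/q\ne b}\ \frac1{q^2}\min\Big(1,\frac{t}{|b-a/q|}\Big),
\]
where $a/q$ runs over reduced fractions.

\begin{theorem}\label{A}
Assume \eqref{model}, with $n$ large in terms of $\cA$. For all $b\in\R$ and $t>0$,
\[
\PP\big(0<\smin(M_n)\le t\big)\le(1+|b|)\exp(3n^{0.99})\,\Psi_b(t).
\]
\end{theorem}

The irrationality exponent $\mu(b)$ is the supremum of those $\mu$ for which $|b-a/q|<q^{-\mu}$ has infinitely many solutions. For rational $b$ we set $\mu(b)=2$. For a fixed law of $\zeta$, define
\[
\theta(b)=\sup\Big\{\theta\in[0,1]:\ \sup_n\EE\big[(\|M_n^{-1}\|/\sqrt n)^\theta;\ \det M_n\ne0\big]<\infty\Big\}.
\]
For Gaussian matrices, the finite moments are exactly those of order below one.

\begin{theorem}\label{B}
Fix a law of $\zeta$ with support $\cA$.
\begin{enumerate}
\item[(i)] If $0<\theta<2/\mu(b)$, there is $C=C(\zeta,b,\theta)$ such that
\[
\PP\big(0<\smin(M_n)\le t/\sqrt n\big)\le Ct^\theta\qquad\text{for all }n\ge1,\ t>0.
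\]
Hence $\theta(b)\ge2/\mu(b)$. In particular $\theta(b)=1$ for almost every $b$ and, by Roth's theorem, for every real algebraic $b$.
\item[(ii)] For $2<\mu<\infty$, the set of $b$ with $\mu(b)=\mu$ and $\theta(b)=2/\mu$ has Hausdorff dimension $2/\mu$. Moreover,
\[
\dim_H\{b:\theta(b)=\theta\}=\theta\qquad\text{for every }\theta\in(0,1].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) applies, for example, to the centered Bernoulli matrix with any fixed algebraic parameter. Part (ii) shows that \eqref{literal} fails for some biases of each irrationality exponent in $(2,\infty)$, since \eqref{RV} and \eqref{literal} together would give $\theta(b)=1$. This does not affect the singularity asymptotics of \cite{Song}.

We do not prove that $\theta(b)=2/\mu(b)$ for every $b$. Nor do we treat laws outside \eqref{model}, such as those of density near $\log n/n$.
\end{remark}

Both theorems come from a local estimate. Write
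\[
\det(S+b\one\one^T)=P+bQ,\qquad \cV(S)=\prod_{i}\max(1,s_i(S)),
\]
where $P,Q\in\Z$ and the $s_i$ are the singular values. Let $d(\cdot)$ be the divisor function. The \emph{height} of a nonzero integer pair $(x,y)$, or of its ratio, is $\max(|x|,|y|)/\gcd(x,y)$.

\begin{theorem}\label{C}
Assume \eqref{model}, with $n$ large in terms of $\cA$, and put $E=\exp(n^{0.99})$.
\begin{enumerate}
\item[(a)] For $x\ne0$, we have $\EE[\cV(S);\,P=x]\le E$ and $\EE[\cV(S);\,Q=x]\le E$.
\item[(b)] If $(x,y)$ has height at least $E$, then
\[
\EE\big[\cV(S)^2;\ (P,Q)=(x,y)\big]\le E\,d(\gcd(x,y)).
\]
\end{enumerate}
\end{theorem}

For a fixed law, \eqref{Vlow} below turns (b) into the probability bound $n^{-(1-o(1))n}$. Likewise (a) gives $n^{-(1/2-o(1))n}$, the order proposed in \cite[Conjecture 6.8]{Vu}. Irrational biases require the joint estimate (b). Some condition on the height is necessary there, because a zero column forces $P=0$ at only exponential cost.

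The main difficulty is that these probabilities are far smaller than the probability of any single row. They cannot be reached by conditioning on $n-1$ rows and using a Littlewood--Offord inequality. We instead condition on the rare event and estimate the entropy of a boundary relation from both sides. The closest precedent is Lei's work on regular graphs \cite{Lei}, from which we take the plan of playing a short description of boundary data against growth of entropy under addition. Our sum inequalities are in the style of Ruzsa \cite{Ruzsa} and Tao \cite{Tao}. Resampling inside a rare event goes back to \cite{KKS}. Section \ref{heights} is related to the work of Nguyen and Wood on cokernels \cite{NW}.

\textbf{Organization of this paper.} Section \ref{sketch} fixes notation and outlines the argument, and Section \ref{prelim} collects tools. Section \ref{heights} studies row spaces of submatrices. Section \ref{entropy} contains the two entropy estimates. The theorems are proved in Section \ref{final}.

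\section{Notation and Proof sketch}\label{sketch}

\subsection{Notation}
Constants $C,c$ and implied constants depend only on $\cA$, or on the law of $\zeta$ when that law is fixed. We assume that $n$ is large. The Euclidean norm is $|\cdot|$, and $S[\alpha,\beta]$ is the upper left $\alpha\times\beta$ submatrix of $S$. For an integer matrix $T$ with $\ell$ rows, $\row T$ is its row space and $\coker T$ is $\Z^\ell$ modulo its columns. We write $\vol T=\det(TT^T)^{1/2}$ and define $\cV(T)$ as above. By interlacing,
\begin{equation}\label{interlace}
\cV(T)\le(1+\|T\|)^{\rank(T-T')}\,\cV(T').
\end{equation}
Also $|P|\le\cV(S)$, $|Q|\le n\cV(S)$ and $\cV(S)^2\le\det(I+SS^T)\le(Cn)^n$. In Sections \ref{heights} and \ref{entropy} we use
\[
r=\lfloor n^{0.03}\rfloor,\qquad s=\lfloor n^{0.85}\rfloor,\qquad L=\lfloor n^{0.9}\rfloor,\qquad k=L+3s.
\]

\subsection{Proof sketch}
Condition on a value of $(P,Q)$ and on $\log\cV(S)\approx h$, and let this event have probability $e^{-\cD}$. Consider the linear relations among the last $k$ rows and the last $k$ coordinate vectors, modulo the other rows.

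These relations have entropy at least about $2kh$. To see this, we slide the boundary along the diagonal. On average, one more row then carries little more entropy than one more coordinate vector. This forces integer combinations of rows to carry little more entropy than a single row. But a suitable combination is spread over a large cube, and has entropy about $h$.

On the other hand, we can resample a corner of the matrix inside the event. The new corner reveals at most $\cD$ units of information. It also gives two determinant equations for any $r$ of the boundary points, which save about $2h$ units. Repeating this $k/(2r)$ times contradicts the lower bound unless $\cD\ge2h$, up to smaller terms.

It follows that $-P/Q$ equals a given fraction $a/q$ with probability at most about $q^{-2}$. This is the origin of $\Psi_b$. For sharpness, we build a Cantor set from fractions that attain this probability.

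\section{Preliminaries}\label{prelim}

\subsection{Lattices}
The height $\hgt U$ of a rational subspace $U\subset\Q^N$ is the covolume of $U\cap\Z^N$. We use the following standard facts; see \cite{Cassels}.
\begin{itemize}
\item $\hgt U=\hgt U^\perp$, and the projection of $\Z^N$ onto $U^\perp$ is dual to $U^\perp\cap\Z^N$.
\item $\hgt(U+\Q x)\le|x|\hgt U$ for nonzero $x\in\Z^N$.
\item If $T$ is an integer matrix with independent rows, then $\hgt(\row T)=\vol T/|\coker T|$.
\item A lattice of rank $\ell$ has a basis whose lengths have product at most $(2\ell)^{C\ell}$ times the covolume.
\item If a lattice $\Gamma$ of rank $\ell$ has $\ell$ independent vectors of length at most $\rho$, then every ball of radius $\rho$ contains at most
\begin{equation}\label{pack}
(4\ell\rho)^\ell/\operatorname{covol}\Gamma
\end{equation}
points of any coset of $\Gamma$.
\end{itemize}
We also use two bounds involving successive minima: $\lambda_\ell(\Gamma)\lambda_1(\Gamma^*)\le\ell$ \cite{Ban}, and $|K\cap\Gamma|\le2^\ell\prod_i(2/\lambda_i(K)+1)$ for a symmetric convex body $K$ \cite{Henk}.

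\begin{lemma}\label{cube}
Let $U\subset\Q^N$ be spanned by integer vectors of length at most $\rho$, where $\rho\ge1$. Let $z$ be uniform on $\{0,\dots,R-1\}^N$, with $R\ge2N^2\rho$. Then $z$ lies in any given translate of $U$ with probability at most $3/\hgt U$.
\end{lemma}

\begin{proof}
Let $\ell=\dim U$. Place a Voronoi cell of $U\cap\Z^N$ at each point counted. These cells have disjoint interiors and lie in an $\ell$-dimensional section of a cube of side $R(1+1/N)$. Projecting onto a suitable coordinate subspace, we see that the section has volume at most $\binom N\ell^{1/2}eR^\ell\le3R^N$.
\end{proof}

\begin{lemma}\label{count}
Let $\Gamma$ be a lattice of rank $\ell$ and $K$ a symmetric convex body in its span. Let $U$ be spanned by points of $K\cap\Gamma$, with quotient map $\pi$. Put $v=|K\cap\Gamma|$ and $\varphi=|2K\cap U\cap\Gamma|$.
\begin{enumerate}
\item[(i)] $\varphi\,|\pi K\cap\pi\Gamma|\le(2\ell)^{C\ell}v$.
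\item[(ii)] Fix a basis $y_{m+1},\dots,y_\ell$ of $U$, where $m\ge1$, and fix $D>0$. The number of $(y_1,\dots,y_m)\in(K\cap\Gamma)^m$ with $|\det(y_1,\dots,y_\ell)|=D$ is at most
$(2\ell)^{C\ell m^2}\log^m(2v)\,\varphi\,v^{m-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each point of $\pi K\cap\pi\Gamma$ lifts to $(\ell+1)K\cap\Gamma$. So the left side is at most $|(\ell+3)K\cap\Gamma|$. Cover $(\ell+3)K$ by $(4\ell+13)^\ell$ translates of $K/2$. Each contains at most $v$ lattice points.

(ii) Write $A$ for factors of size $(2m)^{O(m)}$. First suppose that $U=0$ and $\Gamma=\Z^m$, and let $K$ have volume $\omega$. We show by induction that there are at most $A^{m^2}\log^m(2+\omega)\,\omega^{m-1}$ solutions. The case $m=1$ is clear. We may assume that a solution exists, so all successive minima $\lambda_i$ of $K$ are at most one.

Write $y_1=gy$, with $g\ge1$ and $y$ primitive, and put $\lambda=\|y\|_K$. The projection of $K$ along $y$ has volume at most $m\lambda\omega$ relative to the projected lattice. Each projected point has at most $3/\lambda$ lifts. The projections of $y_2,\dots,y_m$ have determinant $\pm D/g$, a nonzero integer of size at most $A\lambda\omega$. Thus there are at most $\min(1/\lambda,A\lambda\omega)$ choices of $g$. By induction, it remains to prove
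\[
\sum_{y\in K\text{ primitive}}\min(\|y\|_K^{-2},\omega)\le A\,\omega\log(2+\omega).
\]
At most two terms have $\|y\|_K<\lambda_2$. For $\lambda_2\le\lambda\le1$, Minkowski's second theorem gives $|\lambda K\cap\Z^m|\le A\lambda^2\prod_i\lambda_i^{-1}\le A\lambda^2\omega$. In particular $\lambda_2^{-2}\le A\omega$. A dyadic sum finishes the induction.

In general, apply this to $\pi K$, whose relative volume is at most $2^m|\pi K\cap\pi\Gamma|$. Each projected point has at most $\varphi$ lifts, and (i) gives the result.
\end{proof}

\subsection{Anticoncentration and column selection}

\begin{lemma}\label{diss}
Let $y\in\Z^\ell$ have independent coordinates distributed as $\zeta$, except that one coordinate may be constant. For every $Y\subset\Z^\ell$ there are $Z\subset[\ell]$ and vectors $f_i$, $i\notin Z$, such that
\[
\PP(y\in Y)\le2e^{-cp|Z|},
\]
each $f_i$ is a sum of at most $C$ elements of $Y-Y$, and $f_i-e_i$ is supported on $Z$ with entries bounded by $C$.
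\end{lemma}

\begin{proof}
For nonzero $u\in\cA$, take a maximal set $Z_u$ of random coordinates such that $Y-Y$ contains no nonzero vector of $\{0,\pm u\}^{Z_u}$. With probability $2p$, a coordinate can be regarded as a fair choice between $0$ and $u$. Given everything except these fair choices on $Z_u$, at most one outcome lies in $Y$. Hence $\PP(y\in Y)\le(1-p)^{|Z_u|}$.

Let $Z$ consist of all the $Z_u$ and the constant coordinate. For $i\notin Z$, maximality gives an element of $Y-Y$ in $ue_i+\{0,\pm u\}^{Z_u}$. Combine these using $\gcd\cA=1$.
\end{proof}

Given these data, let $\Pi:\Z^\ell\to\Z^Z$ be the projection whose kernel is generated by the $f_i$. For $u\in\R^\ell$, the vector $u-\Pi^Tu_Z$ vanishes on $Z$, and its other coordinates are $u\cdot f_i$. If $T$ has independent rows, bounded integer entries and at most $2n$ columns, then
\begin{equation}\label{Pi}
\|\Pi T\|\le n^C,\qquad1\le\vol(\Pi T)\le n^{C|Z|}.
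\end{equation}

The next lemma is the volume sampling bound of Guruswami and Sinop \cite{GS}.

\begin{lemma}\label{sample}
Let a real matrix have columns $y_i$ and singular values $s_1\ge s_2\ge\cdots$. For $0\le j_0\le j_1$, there are at most $j_1$ columns whose span $F$ satisfies
\[
\sum_i\dist(y_i,F)^2\le\frac{j_1+1}{j_1+1-j_0}\sum_{i>j_0}s_i^2.
\]
\end{lemma}

\begin{proof}
We may assume that the rank exceeds $j_1$. Choose $j_1$ columns with probability proportional to their squared volume. The mean of the left side is $(j_1+1)\mathsf e_{j_1+1}/\mathsf e_{j_1}$, where the $\mathsf e_j$ are the elementary symmetric functions of the $s_i^2$. Finally, $(j_1+1-j_0)\mathsf e_{j_1+1}\le\mathsf e_{j_1}\sum_{i>j_0}s_i^2$.
\end{proof}

\subsection{Entropy}
We write $H$ for Shannon entropy. Suppose that $S$ is given some other law on $\cA^{n\times n}$. The \emph{deficiency} of a set of entries, given a disjoint set, is the mean relative entropy of its conditional law with respect to the product law. It obeys the chain rule and increases with the conditioning. We use three elementary facts.
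\begin{enumerate}
\item[(E1)] If a function of some entries has all atoms at most $\rho$ under the product law, its entropy is at least $\log(1/\rho)$ minus their deficiency.
\item[(E2)] An event of product probability at most $\rho$ has probability at most $(\text{deficiency}+\log2)/\log(1/\rho)$.
\item[(E3)] Suppose that $X$ has at most $e^\Lambda$ possible values given $W$. Changing the law of $(X,W)$ by $\vartheta$ in total variation changes $H(X\mid W)$ by at most $\vartheta\Lambda+\log2$.
\end{enumerate}
The first two follow from data processing. For the third, couple the two laws and condition on whether the samples agree.

\section{Row spaces of submatrices}\label{heights}

Call $T$ a \emph{bordered submatrix} if it is obtained from a submatrix of $S$ by possibly adding a row of ones, and then adding at most $r$ linearly independent columns. The added columns must have entries in $\cA-\cA$ and together occupy at most $k$ rows. The \emph{gap} of $T$ is its number of columns minus its number of rows.

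\begin{proposition}\label{good}
With probability at least $1-\exp(-n^{1.001})$, the following hold for both $S$ and $S^T$.
\begin{enumerate}
\item[(1)] For all $j\ge n^{0.6}$, every submatrix has fewer than $2j$ singular values that are at most $j\sqrt{p/n}/10$.
\end{enumerate}
Moreover, let $1\le m\le n^{0.9}$ and $\Xi=n^{1.003}/m$. Let $T$ be any bordered submatrix of gap at least $m$ that omits $D$ rows and columns of $S$. Then:
\begin{enumerate}
\item[(2)] $\log\hgt(\row T)\ge\log\cV(S)-C(D+n^{0.6})\log n-Cn^{0.002}\,\Xi$.
\item[(3)] $\ker T$ is spanned by integer vectors of length at most $2ne^\Xi$.
\item[(4)] If the rows of $T$ are independent, then $\coker T$ has exponent at most $e^\Xi$, and all singular values of $T$ are at least $e^{-2\Xi}$.
\end{enumerate}
\end{proposition}

Here an $\alpha\times\beta$ matrix has $\min(\alpha,\beta)$ singular values. By (1), at most $3n^{0.6}$ of those of any submatrix are below one. For a fixed law, (1) also gives
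\begin{equation}\label{Vlow}
\cV(S)\ge c^nn^{n/2}.
\end{equation}

\begin{proof}
We bound each bad event by $n^{Cn}\exp(-cn^{1.002}/\log n)$, so unions over $n^{Cn}$ choices are harmless.

\emph{Step 1: proof of (1).} Suppose that it fails for a submatrix with $\ell$ rows and at least $\ell$ columns. Apply Lemma \ref{sample} with $j_0=\ell-2j$ and $j_1=\ell-j$. At least $j$ other columns then have total squared distance at most $pj^2/50$ from $F$, which has codimension at least $j$. Fix the selected columns. The mean of this total is at least $j^2\operatorname{Var}\zeta\ge pj^2/2$, and its square root is a convex $1$-Lipschitz function of the other entries. Talagrand's inequality \cite{Tal} bounds the probability by $Ce^{-cpj^2}$.

For (2)--(4), we may pass to a maximal independent set of rows of $T$. By (1), this increases $D$ by $O(n^{0.6})$. Fix the index sets and the added columns $G$; there are at most $C^n$ choices. Write $T=[G\mid B]$, with $\ell$ rows. All bad events below include the condition $\rank T=\ell$.

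\emph{Step 2: integer vectors near the row space.} We show that every integer vector $z$ within $e^{-\Xi}$ of $\row T$ equals $w^TT$, where $w$ has a common denominator at most $e^\Xi$.

After subtracting integer multiples of rows, a counterexample has $\|z\|_\infty\le Cn$. Among bases of columns that contain $G$, take one of largest determinant. Every other column has coefficients at most $n^{Cr}$ in this basis. Let $u$ solve $u^TT=z$ on the basis. Then each other column $y_i$ lies in
\[
Y_i=\{y:|u\cdot y-z_i|\le\tau\},\qquad\tau=n^{Cr}e^{-\Xi}.
\]

Fix $z$ and the basis columns, and hence $u$. Suppose that some completion $T$ is a counterexample of this kind, and apply Lemma \ref{diss} to $Y_i$. Since $|u\cdot f_j|\le C\tau$ for all $j$, the vector $z$ is within $n^C\tau$ of $\row(\Pi T)$. Integer vectors outside that space are at distance at least $1/\vol(\Pi T)$ from it. If $\vol(\Pi T)\le e^{\Xi/2}$, then $z\in\row(\Pi T)$, and Cramer's rule shows that $z$ is not a counterexample. So \eqref{Pi} forces $|Z|\ge c\Xi/\log n$. There are at least $m$ columns outside the basis, so the probability is at most $2^n\exp(-cpm\Xi/\log n)$.

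The dual group of $\coker T$ is $\{w:w^TT\text{ is integral}\}/\Z^\ell$, so its exponent is at most $e^\Xi$. Also, the projection of the integer lattice onto $\ker T$ has no nonzero vector shorter than $e^{-\Xi}$. Transference gives (3).

\emph{Step 3: invariant factors.} We show that for $j\ge n^{0.002}$, the $j$th largest invariant factor of $\coker T$ is at most $e^{\Xi/j}$.

Fix $q$ with $e^{\Xi/j}<q\le n^{Cn}$, and suppose that $\coker T$ maps onto $(\Z/q\Z)^j$. Expose the columns $y_1,y_2,\dots$, starting with those of $G$. Let $q/m_i$ be the order of $y_i$ in
\[
\Gamma_i=\Z^\ell/(q\Z^\ell+\Z y_1+\dots+\Z y_{i-1}).
\]
Comparing group orders gives $\prod_im_i\ge q^{m+j}$. The columns of $G$ contribute the size of the kernel of $G$ modulo $q$. This is bounded by any nonzero maximal minor of $G$, hence by $n^r\le q^j$. So the random columns contribute at least $q^m$.

Fix the $m_i$, and a past for which some completion $T$ is bad. Apply Lemma \ref{diss} to the subgroup $Y=\{y:(q/m_i)y=0\text{ in }\Gamma_i\}$. The quotient of $\coker T$ by the image of $Y$ maps onto $(\Z/m_i\Z)^j$, and it is a quotient of $\coker(\Pi T)$. Hence $m_i^j\le n^{C|Z|}$. Thus $y_i\in Y$ has conditional probability at most $2m_i^{-2\lambda}$, where $\lambda=cpj/\log n\ge2$. Summing over the $m_i$ gives
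\[
q^{-m\lambda}\Big(2\sum_{a\ge1}a^{-\lambda}\Big)^n\le4^n\exp(-cpm\Xi/\log n).
\]
Together with Step 2, this yields $\log|\coker T|\le Cn^{0.002}\Xi$.

\emph{Step 4: small singular values.} Let $B'$ be the projection of $B$ onto the orthogonal complement of the columns of $G$. Let $\sigma_1\le\sigma_2\le\cdots$ be its singular values as a map onto that space. We show that $\sigma_j>\tau:=n^{-C_0}e^{-\Xi/j}$ for all $j$, with $C_0$ a large constant.

Otherwise Lemma \ref{sample} gives at most $\ell-j$ columns of $T$, including $G$, whose span $F$ is within $2n\tau$ of every column. Fix them, suppose that a bad completion $T$ exists, and apply Lemma \ref{diss} to $\{y:\dist(y,F)\le2n\tau\}$. Every unit vector $u\perp F$ has $|u\cdot f_i|\le Cn\tau$. Hence $|u_Z|\ge n^{-C}$ and $|u_Z^T\Pi T|\le n^C\tau$. So $\Pi T$ has $j$ singular values at most $n^C\tau$, and \eqref{Pi} gives $1\le(n^C\tau)^jn^{C|Z|}$. Therefore $|Z|\ge c\Xi/\log n$, and we conclude as in Step 2.

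The singular values of $G$ are at least $n^{-Cr}$, so those of $T$ are at least $n^{-Cr}\min(1,\sigma_1)$. This proves (4). By (1) and interlacing, only $O(n^{0.6})$ of the $\sigma_j$ are below one. The Cauchy--Binet formula now gives
\[
\log\vol T\ge\sum_j\log\sigma_j\ge\log\cV(B')-C(\Xi+n^{0.6})\log n.
\]
With \eqref{interlace} and Step 3, this proves (2).
\end{proof}

\section{Entropy of boundary relations}\label{entropy}

Fix an event $\cE$ that is invariant under row permutations and under column permutations. Assume that on $\cE$ the conclusions of Proposition \ref{good} hold and $e^h\le\cV(S)<2e^h$. Assume also that
\[
\cD:=\log(1/\PP(\cE))\le2n\log n.
\]
Throughout this section, $S$ is conditioned on $\cE$. Its total deficiency is $\cD$.

A \emph{window} is a tuple $\omega=(\alpha,\beta,\alpha',\beta')$ with $\alpha\le\alpha'\le n$ and $\beta\le\beta'\le n$. Let $x_i$ be row $i$ of $S$, cut to length $\beta'$. The \emph{points} of $\omega$ are the images of
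\[
e_{\beta+1},\dots,e_{\beta'},\ x_{\alpha+1},\dots,x_{\alpha'}\qquad\text{in }\ \Q^{\beta'}/\row S[\alpha,\beta'].
\]
Let $\cR(\omega)$ be the space of linear relations among them, and put $F(\omega)=H(\cR(\omega))$. Then
\begin{equation}\label{perp}
\cR(\omega)^\perp=\big\{\big((v_j)_{\beta<j\le\beta'},(x_i\cdot v)_{\alpha<i\le\alpha'}\big):v\in\ker S[\alpha,\beta']\big\}.
\end{equation}
Up to signs and order, this is the relation space of $S^T$ in the window $(\beta,\alpha,\beta',\alpha')$. So rows and columns play symmetric roles. Adding a point cannot decrease $F$. Hence $F$ increases with $\alpha',\beta'$ and decreases with $\alpha,\beta$.

\subsection{The lower bound}

\begin{proposition}\label{lower}
$F(n-k,n-k,n,n)\ge2k(h-n^{0.955})$.
\end{proposition}

The \emph{widths} of a window are $\alpha'-\alpha$, $\alpha'-\beta$, $\beta'-\alpha$ and $\beta'-\beta$. If the window has $N$ points, we identify their span with $\Q^N/\cR(\omega)$. Put $\Lambda=n^{1.06}$.

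\begin{lemma}\label{range}
Suppose that the widths of $\omega$ lie in $[s,3L]$. Then $F(\omega)\le CLn\log n$. Moreover, $\cR=\cR(\omega)$ determines a subset of $\Q^N/\cR$, of size at most $e^\Lambda-1$, with the following property. It contains the image of every vector $x\in(\cA\cup\{1\})^{\beta'}$ whose image lies in the span of the points.
\end{lemma}

\begin{proof}
Insert a reduced basis of the integer kernel into \eqref{perp}. This gives a basis of $\cR^\perp$ made of integer vectors whose lengths have product at most $n^{Cn}$. Since $N\le6L$, there are at most $n^{CLn}$ such bases. Also $\hgt\cR\le n^{Cn}$.

The first $\beta$ coordinates of $x$ form a vector $x'\in\row S[\alpha',\beta]$. Apply Proposition \ref{good}(4), with $m=s$, to a maximal independent set of columns of $S[\alpha',\beta]$. It shows that $x'$ is a combination of the rows with coefficients at most $ne^{2\Xi}$. It also shows that $qx'$ is an integer combination of them for some $1\le q\le e^\Xi$. So the image of $qx$ lies in the image of $\Z^N$ and has quotient norm at most $n^Ce^{3\Xi}$. That lattice has covolume $1/\hgt\cR$ and is generated by vectors of norm at most one. Now use \eqref{pack} and $\Xi=O(n^{0.153})$.
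\end{proof}

In particular, adding one point increases $F$ by at most $\Lambda$.

Call $\omega$ \emph{regular} if its widths lie in $[s,2L]$ and its coordinates lie in $[n-2n^{0.95},n-s]$. A \emph{cube} of windows is a product of four intervals of $s$ integers. Define
\[
\gamma=F(\alpha,\beta,\alpha'+1,\beta')-F(\omega),\qquad\gamma'=F(\alpha,\beta-1,\alpha',\beta')-F(\omega),\qquad\Delta=\gamma-\gamma'.
\]
Let $J_1=\lceil2p^{-1}\log n\rceil$, $J_2=\lceil4\log_2n\rceil$ and $J=J_1J_2\le n^{0.002}$.

\begin{lemma}\label{growth}
There is a constant $C_1$ such that the averages over any cube of regular windows satisfy
\[
\overline\Delta\ge-n^{0.83},\qquad\overline\gamma+C_1J\,\overline\Delta\ge h-Cn^{0.95}\log n.
\]
\end{lemma}

\begin{proof}
Fix $\omega$. Let $\mathcal G$ be the event that $e_\beta$ and $x_{\alpha'+1},\dots,x_{\alpha'+J}$ all map into the span of the points. On $\mathcal G$, denote their images in $\Q^N/\cR$ by $Y,X_1,\dots,X_J$. Off $\mathcal G$, set these variables to zero. Put
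\[
\zeta_j=S_{\alpha'+j,\beta},\qquad Z_j=X_j-\zeta_jY.
\]
Then $\cR$, $\mathcal G$, $Y$ and the $Z_j$ are functions of the entries of $S[\alpha'+J,\beta']$ other than the $\zeta_j$. Their joint law is symmetric in the indices $j$.

\emph{Step 1: four error terms.} Put
\[
\kappa=J\gamma+\gamma'-\big(F(\alpha,\beta-1,\alpha'+J,\beta')-F(\omega)\big).
\]
By subadditivity, $\kappa\ge0$. The bracket is a sum of $J$ values of $\gamma$ and one value of $\gamma'$, taken with $\alpha'$ shifted by at most $J$. Hence $\overline\kappa\le CJ^2\Lambda/s$.

Let $\varepsilon=\PP(\mathcal G^c)$. The image of $x_{\alpha'+1}$ is outside the span exactly when this row lowers the nullity of $S[\alpha',\beta]$. The image of $e_\beta$ is outside the span exactly when column $\beta$ raises the nullity of $S[\alpha',\beta-1]$. These nullities are monotone in each index and at most $3n^{0.6}$. So $\overline\varepsilon\le CJn^{0.6}/s$.

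Let $\vartheta$ be the total variation distance by which the law of $S[\alpha'+J,\beta']$ changes when $\zeta_1$ is replaced by an independent copy of $\zeta$. By Pinsker's inequality and symmetry, $\vartheta^2$ is at most the deficiency of the lower right entry of this submatrix given its other entries. Exposing $S$ row by row shows that these corner deficiencies sum to at most $\cD$. So $\overline\vartheta\le\sqrt{\cD}/s$.

Let $\chi$ be the deficiency of rows $\alpha'+1,\dots,\alpha'+J$ given the earlier rows. The chain rule gives $\overline\chi\le J\cD/s$. Altogether,
\[
\eta:=Jp^{-1}\big(1+\kappa+\chi+(\varepsilon+\vartheta)\Lambda\big)\quad\text{satisfies}\quad\overline\eta\le n^{0.82}.
\]

\emph{Step 2: differences.} For the rest of this proof, entropies are conditional on $\cR$. We have $H(X_j)\le\gamma+\log2$ and $H(Y)\le\gamma'+\log2$. On $\mathcal G$, the variables $Y,X_1,\dots,X_J$ determine the relations of the enlarged window. Off $\mathcal G$, those relations have at most $e^{(J+1)\Lambda}$ possible values. Revealing the $\zeta_j$ costs $O(J)$. It follows that
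\begin{equation}\label{indep}
H(Z_1,\dots,Z_j,Y)\ge j\gamma+\gamma'-Cp\eta\qquad(1\le j\le J).
\end{equation}
In particular, $H(Z_1+uY)\ge\gamma-Cp\eta$ for each $u\in\cA$. On the other hand, (E3) and Lemma \ref{range} give
\[
\sum_{u\in\cA}\PP(\zeta=u)\,H(Z_1+uY)\le H(X_1\mid\zeta_1)+Cp\eta\le\gamma+Cp\eta.
\]
Every weight is at least $p$, so
\begin{equation}\label{each}
H(Z_j+uY)\le\gamma+C\eta\qquad(u\in\cA,\ j\le J).
\end{equation}

Fix a nonzero $u\in\cA$. Each of the pairs $(Z_1,Z_2)$ and $(Z_1+uY,Z_2+uY)$ determines $Z_1-Z_2$, and together they determine $(Z_1,Z_2,Y)$. Submodularity, \eqref{indep} and \eqref{each} give
\[
H(Z_1-Z_2)\le4\gamma-(2\gamma+\gamma')+C\eta=\gamma+\Delta+C\eta.
\]
Also $H(Z_1-Z_2)\ge H(Z_1,Z_2,Y)-H(Z_2)-H(Y)\ge\gamma-C\eta$. Hence $\Delta\ge-C\eta$, which proves the first assertion.

\emph{Step 3: integer combinations.} For a subspace $W\subset\Q^J$, put
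\[
\psi(W)=H\Big(\big(\textstyle\sum_j\lambda_jZ_j\big)_{\lambda\in W}\Big)-\gamma\dim W+C_2J\eta.
\]
Complete $W$ to $\Q^J$ with coordinate vectors. Then \eqref{indep} and \eqref{each} show that $\psi\ge0$ if $C_2$ is large. Since $\psi$ is submodular, both $\psi(W+W')$ and $\psi(W\cap W')$ are at most $\psi(W)+\psi(W')$. Coordinate subspaces and the lines $\langle e_i-e_j\rangle$ have $\psi\le\Delta+CJ\eta$. Now
\begin{align*}
\langle e_1+e_2-e_3\rangle&=\langle e_1-e_3,e_2\rangle\cap\langle e_2-e_3,e_1\rangle,\\
\langle e_1+e_2\rangle&=\langle e_1+e_2-e_3,e_3\rangle\cap\langle e_1,e_2\rangle,\\
\langle e_1+2e_2\rangle&=\langle e_1+e_2-e_3,e_2+e_3\rangle\cap\langle e_1,e_2\rangle.
\end{align*}
Let $\lambda\in\Z^J$ list each of $1,2,\dots,2^{J_2-1}$ exactly $J_1$ times, in increasing order. The line $\langle\lambda\rangle$ is the intersection, over $j<J$, of the spaces
\[
\langle\lambda_je_j+\lambda_{j+1}e_{j+1}\rangle+\langle e_i:i\ne j,j+1\rangle.
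\]
Each ratio $\lambda_{j+1}/\lambda_j$ is $1$ or $2$. Therefore
\begin{equation}\label{comb}
H\Big(\sum_j\lambda_jZ_j\Big)\le\gamma+C_1J\Delta+CJ^2\eta.
\end{equation}

\emph{Step 4: this combination has large entropy.} Condition on the first $\alpha'$ rows. They determine $\cR$ and $U=\row S[\alpha,\beta']$. By Proposition \ref{good}(2), $\log\hgt U\ge h-Cn^{0.95}\log n$. Put $z=\sum_j\lambda_jx_{\alpha'+j}$.

Under the product law, each entry is with probability $2p$ a fair choice between $0$ and $u$. For each coordinate and each power of two, keep one such choice if there is one, and condition on everything else. Suppose that $i$ choices are missing. Then the law of $z$ is at most $2^i$ times the uniform law on a translate of $u\{0,\dots,2^{J_2}-1\}^{\beta'}$. We have $\EE2^i\le(1+(1-2p)^{J_1})^{nJ_2}\le2$. So by Lemma \ref{cube}, every atom of $z\bmod U$ has product probability at most $6/\hgt U$.

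By (E1), the conditional entropy of $z\bmod U$ is at least $h-Cn^{0.95}\log n-\chi$. On $\mathcal G$, this variable is determined by $\sum_j\lambda_jZ_j$ and the $\zeta_j$. In any case it has at most $e^\Lambda$ values. So the left side of \eqref{comb} is at least $h-Cn^{0.95}\log n-C\eta$. Averaging proves the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $f(t,l)$ be the average of $F$ over $(t,t,t+l,t+l)+\{0,\dots,s-1\}^4$. Put $t_1=n-k$ and $t_0=t_1-\lfloor n^{0.95}\rfloor$. Let $t_0\le t<t_1$ and $3s\le l\le L$.

Increasing $\beta$ and $\alpha'$ by one changes $F$ by a value of $\Delta$. Increasing $\alpha$ and $\beta'$ by one changes it by a value of $\Delta$ for $S^T$. Similarly, increasing $\alpha'$ and then $\beta'$ adds one value of $\gamma$ for each of $S$ and $S^T$. A unit shift of a cube changes $\overline\gamma$ by $O(\Lambda/s)$. Writing $\partial$ for forward differences, Lemma \ref{growth} gives
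\[
\partial_tf\ge-2n^{0.83},\qquad\partial_lf+C_1J\,\partial_tf\ge2h-Cn^{0.95}\log n.
\]
Average the second inequality over $t$. By Lemma \ref{range}, the average of $\partial_tf$ is $O(Ln\log n/n^{0.95})=O(n^{0.95}\log n)$. Summing over $3s\le l<L$, we find $t$ with
\[
f(t,L)\ge(L-3s)\big(2h-CJn^{0.95}\log n\big).
\]
The first inequality gives $f(t_1,L)\ge f(t,L)-2n^{1.78}$. Finally, $F(n-k,n-k,n,n)\ge f(t_1,L)$ by monotonicity, and $sh=O(kn^{0.95}\log n)$.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{upper}
Suppose that one of the following holds on $\cE$.
\begin{enumerate}
\item[(a)] $|P|$ is a nonzero constant, or $|Q|$ is a nonzero constant. In this case put $h_*=h$.
\item[(b)] $(P,Q)=\pm(x,y)$ for a fixed pair of height at least $E$. In this case put $g=\gcd(x,y)$ and $h_*=2h-\log d(g)$.
\end{enumerate}
Then $\cD\ge h_*-Cn^{0.985}$.
\end{proposition}

\begin{proof}
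\emph{Step 1: encoding the boundary.} Put $\widehat S=[S\mid\one]$, $a_1=(0,\dots,0,1)$ and $a_2=(-1,\dots,-1,0)$. Appending the row $a_1$ to $\widehat S$ gives determinant $P$, and appending $a_2$ gives $Q$. In particular, $\widehat S$ has rank $n$.

Consider the lattice of integer vectors orthogonal to the first $n-k$ rows of $\widehat S$. Its covolume is at most $n^Ce^h$. Let the columns of the $(n+1)\times(k+1)$ matrix $V$ be a reduced basis of it, chosen as a function of those rows. Round their lengths up to powers of two $N_1,\dots,N_{k+1}$. For a large constant $C_3$, put
\[
K=\prod_j[-n^{C_3r}N_j,\ n^{C_3r}N_j].
\]
Then $zV\in K$ whenever $|z|\le n^{C_3r}$, and
\[
\log|K\cap\Z^{k+1}|\le h_1:=h+n^{0.94}.
\]

Let $I$ be the last $k$ indices of $[n]$, and let $I_i$ be the first $i$ of them. Subscripts will select rows. Put $Y=\widehat S_IV$. Let $\cP_i$ consist of the $N_j$, the $I\times I$ block of $S$, and $a_1V$, $a_2V$, $Y$, $V_{I_i}$. Then
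\begin{equation}\label{trivial}
H(\cP_0)\le(k+2)h_1+Ck^2,\qquad H(\cP_{i+1}\mid\cP_i)\le h_1.
\end{equation}
By \eqref{perp}, $\cP_k$ determines $\cR(n-k,n-k,n,n)$: restrict to the kernel vectors whose last coordinate is zero. We will prove that
\begin{equation}\label{save}
H(\cP_{i+r}\mid\cP_i)\le rh_1-h_*+\cD+Cn^{0.98}\qquad(k/2\le i\le k-r).
\end{equation}
Use \eqref{save} on $\lfloor k/(2r)\rfloor$ disjoint blocks and \eqref{trivial} elsewhere. Comparison with Proposition \ref{lower} gives $h_*-\cD\le Crn^{0.955}+Cn^{0.98}$, as required.

\emph{Step 2: resampling.} Obtain $S'$ from $S$ by resampling the block $I\times I_{i+r}$ from its conditional law given all other entries. Thus $S'\in\cE$, and $V$ is unchanged. Let $X'$ be the new block. Its mutual information with $S$ is at most the deficiency of the block given the other entries. So
\[
H(\cP_{i+r}\mid\cP_i)\le H(\cP_{i+r}\mid\cP_i,X')+\cD.
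\]

Put $I^*=I_{i+r}\setminus I_i$, and let $G$ be the $I\times I^*$ block of $S'-S$. By symmetry and the chain rule, the entries in $I\times I^*$ have deficiency at most $2r\cD/k$ given the entries outside $I\times I_{i+r}$. Under the product law, their difference from any fixed matrix has rank below $r$ with probability at most $r(1-p)^{k-r}$. By (E2), $\PP(\rank G<r)\le n^{-0.7}$. On that event we use the trivial bound $rh_1$.

It therefore suffices to fix $(\cP_i,X')$ with $\rank G=r$, and to show that $V_{I^*}$ has at most $\exp(rh_1-h_*+Cn^{0.98})$ possible values. Call a quantity \emph{known} if it is determined by $(\cP_i,X')$. We have
\[
Y':=\widehat S'_IV=(\text{a known matrix})+GV_{I^*}.
\]
Choose $r$ independent rows of $G$. The corresponding rows $y_1,\dots,y_r$ of $Y'$ lie in $K$ and determine $V_{I^*}$. By Cramer's rule, the left kernel of $G$ has a basis of integer vectors with entries at most $n^r$. Applying them to $Y'$ gives known points $y_{r+1},\dots,y_k$ of $K$.

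The determinants $\det(Y;a_jV)$ are $P$ and $Q$ times a nonzero factor that depends only on the first $n-k$ rows. The same holds for $Y'$ and $S'$. So for at least one $j\in\{1,2\}$,
\begin{equation}\label{known}
|\det(y_1,\dots,y_k,a_jV)|\quad\text{is known and nonzero.}
\end{equation}

\emph{Step 3: heights.} The sets counted below depend only on known quantities. To bound their sizes, we may use any one pair $(S,S')$ consistent with those quantities. Extend $G$ by zeros to $n$ rows, and put
\[
T=\begin{pmatrix}G&S'\\0&\one^T\end{pmatrix},\qquad U=\{u^T\widehat S':u^TG=0\},\qquad\widetilde U=U+\Q a_1+\Q a_2.
\]
Thus $UV$ is the span of $y_{r+1},\dots,y_k$. We can write $\widetilde U=U_0\times\Q$, and then $\row T$ is spanned by $\{0\}\times U_0$ and $r$ rows of $T$. Apply Proposition \ref{good}(2) with $m=r-1$, so that $\Xi=O(n^{0.973})$. This gives
\begin{equation}\label{ht}
\log\hgt\widetilde U\ge h-n^{0.98}.
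\end{equation}

Let $U'$ be $U$, $U+\Q a_1$ or $U+\Q a_2$. Then $\hgt U'\ge\hgt\widetilde U/\sqrt n$. The space $U'$ is spanned by integer vectors of length at most $n^{Cr}$, and it contains the kernel of $z\mapsto zV$. By Lemma \ref{cube}, the set $K\cap\Z^{k+1}$ meets at least $\hgt(U')/3$ translates of $U'V$. Lemma \ref{count}(i) gives
\begin{equation}\label{fibre}
|2K\cap U'V\cap\Z^{k+1}|\le\exp(Cn^{0.98}).
\end{equation}
Now \eqref{known}, \eqref{fibre} and Lemma \ref{count}(ii) leave at most $\exp((r-1)h_1+Cn^{0.98})$ choices for $y_1,\dots,y_r$. This settles case (a).

\emph{Step 4: the second equation.} Assume (b). We first check that $T$ has independent rows. If not, express one row through a maximal independent set of rows. By Proposition \ref{good}(4), we get a nonzero integer vector $u$ with $|u|\le n^Ce^{3\Xi}$ such that $u^TS'$ is a multiple of $\one^T$. Then $u^T\widehat S'=c_1a_1+c_2a_2$, where the integers $c_1,c_2$ have size at most $n^Ce^{3\Xi}$ and are not both zero. This gives $c_1x+c_2y=0$, contrary to the assumption on the height.

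Hence the lattice $\widetilde U^\perp\cap\Z^{n+1}$ has rank $r-1$. Since $U_0^\perp$ is a coordinate projection of $\ker T$, Proposition \ref{good}(3) shows that this lattice has $r-1$ independent vectors of length at most $E$.

Let $w$ be a primitive integer normal to $y_1,\dots,y_k$. Then $Vw$ is a primitive kernel vector of $\widehat S'$, and the cofactor vector of $\widehat S'$ is an integer multiple of it. So
\[
(a_1Vw,\ a_2Vw)=\pm(x,y)/g'\qquad\text{for some }g'\mid g.
\]
Each of these $2d(g)$ choices confines $Vw$ to one coset of $\widetilde U^\perp\cap\Z^{n+1}$.

Put $\|w\|_*=\max_{z\in K}z\cdot w$. We have $\|w\|_*\ge|Vw|$. Also $\|w\|_*\ge E$, because $a_1V,a_2V\in K$. Consider a dyadic range $\rho/2<\|w\|_*\le\rho$. By \eqref{pack} and \eqref{ht}, it contains at most
\[
2d(g)\,(4r\rho)^{r-1}\exp(-h+n^{0.98})
\]
candidates for $w$. If a candidate occurs, then $w^\perp$ is spanned by lattice points of $K$, and Lemma \ref{count}(i) gives
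\[
|K\cap w^\perp\cap\Z^{k+1}|\le k^{Ck}e^{h_1}/\rho.
\]
In particular, only $O(n\log n)$ ranges occur.

Given $w$, \eqref{known} fixes the absolute determinant of $y_1,\dots,y_k$ inside $w^\perp$. Apply Lemma \ref{count}(ii) in this hyperplane, using \eqref{fibre} for $U$. It leaves at most $(e^{h_1}/\rho)^{r-1}\exp(Cn^{0.98})$ choices for $y_1,\dots,y_r$. The powers of $\rho$ cancel, and the total is at most
\[
d(g)\exp\big((r-1)h_1-h+Cn^{0.98}\big).
\]
This proves \eqref{save} in case (b).
\end{proof}

\section{Proof of main results}\label{final}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{C}]
Row and column permutations change $(P,Q)$ only by a common sign. Enlarge the event in the theorem to allow this sign. Intersect it with the event of Proposition \ref{good} and with a dyadic range $e^h\le\cV(S)<2e^h$. The resulting event has probability at most $n^{-2n}$ or, by Proposition \ref{upper}, at most $\exp(-h_*+Cn^{0.985})$. Sum over the $O(n\log n)$ ranges. The exceptional event of Proposition \ref{good} contributes at most $(Cn)^n\exp(-n^{1.001})$.
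\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Since $\Psi_b(t)\ge\min(1,t)$, we may assume that $t\le1$. By \eqref{interlace}, the event in question implies
\[
0<|P+bQ|\le t'\cV(S),\qquad t'=Cn(1+|b|)t.
\]
Fix a dyadic range $v\le\cV(S)<2v$. By Theorem \ref{C}(a), the case $Q=0$ has probability at most $4t'E$. Otherwise $(P,Q)=\pm g(-a,q)$ for a reduced fraction $a/q\ne b$, and
\[
1\le g\le g_0:=\frac{2nv}{q}\min\Big(1,\frac{t'}{|b-a/q|}\Big).
\]
If $a/q$ has height below $E$, Theorem \ref{C}(a) bounds its contribution by $2g_0E/v$. Otherwise Theorem \ref{C}(b) bounds it by $2g_0^2E/v^2$. In both cases the contribution is at most $8n^2E^2$ times
\[
q^{-2}\min(1,t'/|b-a/q|).
\]

We sum this expression over $|a|,q\le n^{Cn}$. Fractions with $R\le q<2R$ are $1/(4R^2)$-separated. On each side of $b$, the nearest one contributes at most $\Psi_b(t')$, and the $(i+1)$st contributes at most $4t'/i$. The sum is therefore at most
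\[
n^C(\Psi_b(t')+t')\le2n^C(t'/t)\Psi_b(t).
\]
Summing over $v$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}(i)]
Choose $\mu'$ with $\mu(b)<\mu'<2/\theta$. Then $|b-a/q|\ge c_bq^{-\mu'}$ for all $a/q\ne b$. Since $\min(1,x)\le x^{2/\mu'}$, we get $\Psi_b(t)\le C_bt^{2/\mu'}$.

For $e^{-cn}\le t\le1$, use \eqref{RV}. For $t<e^{-cn}$, use Theorem \ref{A}; the factor $\exp(3n^{0.99})$ is absorbed by $t^{2/\mu'-\theta}$. For bounded $n$ there are only finitely many matrices. Integrating the tail gives $\theta(b)\ge2/\mu(b)$.
\end{proof}

\subsection{Sharpness}
From now on the law of $\zeta$ is fixed, and $k$ is a free parameter. For an invertible matrix $S$, put $\phi(S)=\one^TS^{-1}\one=Q/P$. Then $S+b\one\one^T$ is singular exactly when $b\phi(S)=-1$. The function $\phi$ is additive over direct sums.

\begin{lemma}\label{law}
Put $N=n^{n/2}$. There is an event of probability $1-o(1)$ on which $S$ is invertible, $|\phi(S)|\le n^2$, and $\phi(S)$ has denominator $N^{1+o(1)}$. The law $m_n$ of $\phi(S)$, restricted to this event, satisfies
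\[
m_n(I)\le n^2|I|^{1-o(1)}
\]
uniformly over intervals with $N^{-2}\le|I|\le1$.
\end{lemma}

\begin{proof}
By \eqref{RV} and \eqref{Vlow}, we may assume that $\smin(S)\ge1/n$ and $\cV(S)\ge c^nN$. Then $|\phi|\le n^2$. For $x\notin\{0,\phi\}$,
\[
(S-\one\one^T/x)^{-1}-S^{-1}=\frac{S^{-1}\one\one^TS^{-1}}{x-\phi},
\]
and the numerator has norm at least $c/n$. So if $|\phi-x|\le t$, one of the two matrices has least singular value at most $Cnt$. By \eqref{RV}, every interval $I$ satisfies
\begin{equation}\label{coarse}
\PP(\phi\in I)\le Cn^{3/2}|I|+4e^{-cn}.
\end{equation}
In particular, $\phi$ has height at least $E$ with probability $1-o(1)$.

Let $x$ be a fraction of height $R\ge E$. Sum Theorem \ref{C}(b) over dyadic ranges $v\le\cV(S)<2v$ and over $g\le2nv/R$, using $\sum_{g\le X}d(g)\le X(1+\log X)$. We get
\[
\PP\big(\phi=x,\ \cV(S)\ge c^nN\big)\le\frac{E^2}{R\max(R,c^nN)}.
\]
There are $O(R)$ fractions of height $R$. So heights below $N^{1-1/\sqrt{\log n}}$ have total probability $o(1)$, and we discard them. No height exceeds $C^nN$. This defines the event.

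A dyadic sum over denominators now gives $m_n(I)\le E^3(|I|+N^{-2+o(1)})$. Use this when $|I|\le e^{-cn}$, and \eqref{coarse} otherwise.
\end{proof}

\begin{lemma}\label{gadget}
Let $k\ge2$ be a power of two and let $|x|<k^k$. There is an invertible $0/1$ matrix $S_0$ of size $O(k)$ with $|\phi(S_0)-x|\le k^{-k}$.
\end{lemma}

\begin{proof}
We build a square linear system with a unique solution. Start with $k$ variables set equal to $1$. Any digit $a$ with $|a|<k$ is a signed sum of some of them. Let $W$ be a $k\times k$ Hadamard matrix. Introduce $y,z,w\in\R^k$ with $z=Wy$ and $w=W^Tz$, so that $w=ky$. The equations $y_i=w_{i-1}+a_i$, with $w_0=0$, let $y_k$ be any integer of size below $k^k$. In a second copy, the equations $w_i'=y_{i-1}'+a_i'$, with $y_0'=0$, let $y_k'$ be any multiple of $k^{-k}$ in $(-1,1)$. Choose the digits so that $|y_k+y_k'-x|\le k^{-k}$.

Give each variable $v$ a partner $\bar v$ with $v+\bar v=0$. Then add two variables without partners, $v_0=1$ and $v_*=y_k+y_k'-1$. In the last equation, $1$ stands for one of the first $k$ variables. The sum of all variables is now $y_k+y_k'$.

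Every equation either has the form $v=1$, or is homogeneous with coefficients $0,\pm1$. In the homogeneous ones, replace each term $-v$ by $\bar v$, then add $v_0$ on the left and $1$ on the right. The system takes the form $S_0\mathbf v=\one$ with $S_0$ a $0/1$ matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}(ii)]
\emph{Step 1: one generation.} Let $I\subset[1,2]$ be an interval of small length $\ell$. Here $o(1)$ refers to $\ell\to0$, uniformly in $I$. Let $k$ be the least power of two with $k^{-k}\le\ell^2$, and put
\[
n=\lceil\exp(k\sqrt{\log k})\rceil,\qquad N=n^{n/2},\qquad\ell'=N^{-\mu}.
\]
Then $k=o(\log n)$, $n=\ell^{-o(1)}$ and $\ell=N^{-o(1)}$.

Some interval of length $\ell/4$ has $m_n$-mass at least $\ell/(20n^2)$. Multiply a matrix from Lemma \ref{gadget} by a nonzero element of $\cA$. In this way we find $S_0$, of size $O(k)$ and with entries in $\cA$, such that translation by $\phi(S_0)$ moves this interval into the middle half of $I$. Translate the restriction of $m_n$ accordingly. Its atoms still have denominators $N^{1+o(1)}$, so there are at most $N^{2+o(1)}$ of them.

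We discard two kinds of atoms. First, at a total cost $\ell^2$, we can ensure that each remaining atom has mass at least $N^{-2-o(1)}$. Second, we discard $x$ if
\begin{equation}\label{discard}
0<|x-a/q|\le3q^{-\mu}\qquad\text{for some reduced }a/q\text{ with }q\ge\ell^{-1/2}.
\end{equation}
This requires $q^{\mu-1}\le N^{1+o(1)}$, and hence $q^{-\mu}\ge N^{-2}$. So Lemma \ref{law} applies. There are $O(\ell R^2)$ relevant fractions with $R\le q<2R$, and they remove mass at most $C\ell n^2R^{2-\mu+o(1)}$. The total is at most $\ell^{\mu/2-o(1)}$, which is negligible.

Normalize what remains to a probability measure $m_I$. For intervals $B$ with $N^{-2}\le|B|\le1$,
\begin{equation}\label{frost}
m_I(B)\le\ell^{-1-o(1)}|B|^{1-o(1)}.
\end{equation}
The \emph{children} of $I$ are the intervals $[x+\ell',x+2\ell']$, where $x$ is an atom of $m_I$. They are disjoint and lie in $I$. Iterate from one short interval, and let $\mathcal C$ be the resulting Cantor set.

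\emph{Step 2: the two exponents.} Let $y\in\mathcal C$ and $b=-1/y$. At each generation there is an atom $x$ with $\ell'\le y-x\le2\ell'$. It approximates $y$ with exponent $\mu+o(1)$. Consider any other reduced fraction $a/q$ with $\ell^{-1/2}\le q<\ell'^{-1/2}$. If $q\le N$, then $|y-a/q|\ge q^{-\mu}$, because \eqref{discard} fails. If $q>N$, then
\[
|x-a/q|\ge q^{-1}N^{-1-o(1)}\ge4\ell',
\]
since $1+\mu/2<\mu$. So in this case $|y-a/q|\ge q^{-2-o(1)}$. These ranges cover all large $q$. Hence $\mu(b)=\mu(y)=\mu$.

Let $n'$ be $n$ plus the size of $S_0$. Prescribing $O(k)$ rows and columns costs a factor $e^{-O(kn)}=N^{-o(1)}$. So with probability at least $N^{-2-o(1)}$, the $n'\times n'$ integer matrix has the form $S_0\oplus S_1$ and satisfies $\phi=x$. In that case $M_{n'}$ is invertible, and
\[
\smin(M_{n'})\le n'|1/x-1/y|\le2n'N^{-\mu}.
\]
The moment of order $\theta$ is therefore at least $N^{\mu\theta-2-o(1)}$. Thus $\theta(b)\le2/\mu$, and part (i) gives equality.

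\emph{Step 3: dimension.} Divide the mass of each interval $I$ among its children according to $m_I$. By \eqref{frost}, a child has mass at most $N^{-2+o(1)}=\ell'^{\,2/\mu-o(1)}$. Consider an interval of length $t\in[\ell',\ell]$. It meets $O(1)$ intervals of the generation of length $\ell$. If $t\ge N^{-2}$, its mass is at most $\ell^{2/\mu-1-o(1)}t^{1-o(1)}$. If $t<N^{-2}$, its mass is at most $N^{-2+o(1)}$. Both bounds are at most $t^{2/\mu-o(1)}$. The mass distribution principle gives $\dim_H\mathcal C\ge2/\mu$.

Conversely, the Jarn\'ik--Besicovitch theorem states that $\{b:\mu(b)\ge\mu\}$ has dimension $2/\mu$; see \cite{Fal}. By part (i), this set contains $\{b:\theta(b)=2/\mu\}$. This proves both dimension statements for $\theta=2/\mu<1$. The case $\theta=1$ follows from part (i).
\end{proof}

\end{document}
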